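\documentclass{IEEEtran}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{mathtools}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{{\bf 1}}
\newcommand{\diag}{\operatorname{diag}}
\def\vx{{\bf x}}
\def\calA{\mathcal{A}} \def\calB{\mathcal{B}} \def\calC{\mathcal{C}}
\def\calK{\mathcal{K}} \def\calP{\mathcal{P}} \def\calS{\mathcal{S}}
\def\calX{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Distributed Gradient Descent from a Common Initialization: A Sharp Threshold for Avoiding Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The paper asks whether continuous-time distributed gradient descent (DGD) avoids saddle points when all agents start from the same random point. Stable-manifold theorems for DGD do not decide this, since common initializations form a null set. The answer is governed by a scalar damped oscillator, whose frequency is the Lipschitz constant of the local gradients and whose damping is set by the weights and the algebraic connectivity of the network. If the oscillator never reaches zero, DGD almost surely avoids every strict saddle point. On vertex-transitive networks, in sufficiently high dimension, this condition is also necessary: when it fails, there are smooth coercive objectives for which every common initialization in a prescribed ball converges to a nondegenerate saddle point. Such traps occur on every network in dimension three once the Lipschitz constant is large, and never in dimension one.
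\end{abstract}

\section{Introduction}
Consider $N\geq 2$ agents placed at the nodes of a communication graph. Agent $n$ knows a possibly nonconvex function $f_n:\R^d\to\R$, and the agents wish to minimize
\begin{equation}\label{eq:f}
f(x):=\sum_{n=1}^N f_n(x).
\end{equation}
A basic method for this task is distributed gradient descent (DGD) \cite{nedic}. In continuous time it reads
\begin{equation}\label{eq:DGD}
\dot\vx_n(t)=\beta_t\sum_{j\in\Omega_n}(\vx_j(t)-\vx_n(t))-\alpha_t\nabla f_n(\vx_n(t)),
\end{equation}
where $\Omega_n$ is the set of neighbors of agent $n$ and the weights satisfy $\alpha_t/\beta_t\to0$.

Randomly initialized centralized gradient descent almost surely avoids strict saddle points, i.e., critical points at which the Hessian has a negative eigenvalue \cite{lee,musat}. Swenson, Murray, Poor, and Kar \cite{source} constructed stable manifolds for the nonautonomous system \eqref{eq:DGD}. In \cite{flow} they showed, under a mild condition on the Hessians, that the initial conditions attracted to a nondegenerate saddle point form a null set in $\R^{Nd}$. Such saddle points are therefore avoided if the agents draw their starting points independently.

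However, distributed methods are often run and analyzed with all agents starting from a single point \cite{lian,qiu}. With a shared random seed, this is the \emph{common initialization}
\begin{equation}\label{eq:common}
\vx_1(0)=\cdots=\vx_N(0)=\xi,
\end{equation}
where $\xi$ has a density on $\R^d$. These initial conditions fill the consensus subspace. That subspace is itself a null set, and it is not invariant under \eqref{eq:DGD}, so neither the distributed nor the centralized theory applies. In this paper we ask: \emph{can the stable manifold of a saddle point contain an open piece of the consensus subspace, and if so, when?}

To our knowledge, existing second-order guarantees for DGD on general objectives rely on more randomness than \eqref{eq:common} supplies. The work \cite{daneshmand} treats constant step sizes with an initial law that has a density on $\R^{Nd}$. It also treats gradient tracking initialized on a proper subspace, but that subspace constrains only the tracking variables. The works \cite{dsgd,vlaski,qin} use persistent gradient noise.

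Our methods are closest to the theory of inertial manifolds. There, a spectral gap exceeding twice the Lipschitz constant of the nonlinearity yields an invariant cone, and the factor two is optimal \cite{miklavcic,romanov}. The counterexamples of \cite{eden} rotate one mode into another by a time-dependent linear perturbation, which is then generated by auxiliary variables acting as a clock. We use both ideas. They do not by themselves settle our question. Here the gap grows with time and the nonlinearity must consist of local gradients. More seriously, a clock variable is randomized along with everything else, so it cannot be synchronized with the weights.

Our first main result is a condition under which \eqref{eq:common} suffices to avoid all strict saddle points (Theorem~\ref{thm:safe}). Our second main result shows that this condition is exact on a class of networks that includes all vertex-transitive graphs (Theorem~\ref{thm:sharp}). Our third gives traps on arbitrary networks (Theorem~\ref{thm:all}).

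\subsection{Main Results}
\subsubsection{Assumptions}
The first three assumptions are the standing assumptions of \cite{source}, with the Lipschitz constant made explicit.

\begin{assumption}\label{a:graph}
Agents communicate over a connected undirected graph $G$.
\end{assumption}
We write $L$ for the Laplacian of $G$ and $\lambda>0$ for its second smallest eigenvalue.

\begin{assumption}\label{a:f}
Each $f_n$ is $C^2$ and coercive, and $\nabla f_n$ is Lipschitz with constant $\ell>0$.
\end{assumption}

\begin{assumption}\label{a:weights}
The weights are $\alpha_t=(t+1)^{-\tau_\alpha}$ and $\beta_t=(t+1)^{-\tau_\beta}$, where $0\leq\tau_\beta<\tau_\alpha\leq1$.
\end{assumption}
A constant factor in $\alpha_t$ can be absorbed into the $f_n$, so a threshold on $\ell$ is also a threshold on the step size.

The last assumption is needed only in Theorem~\ref{thm:sharp}.

\begin{assumption}\label{a:sym}
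There are unit vectors $\phi_1,\ldots,\phi_N\in\R^m$ such that $\sum_j L_{nj}\phi_j=\lambda\phi_n$ for all $n$.
\end{assumption}
Every vertex-transitive graph satisfies this with $m$ equal to the multiplicity of $\lambda$. Indeed, the projector onto the eigenspace has constant diagonal, so the rows of an orthonormal basis matrix have equal length. Using characters, one may take $m=2$ for cycles, tori, and complete graphs, and $m=1$ for hypercubes, including the two-agent network.

\subsubsection{Main Results}
Introduce the time variable $s=\int_0^t\alpha_r\,dr$, and let $\gamma_s$ denote the ratio $\beta_t/\alpha_t$ as a function of $s$. Consider the oscillator
\begin{equation}\label{eq:osc}
\ddot u+\lambda\gamma_s\dot u+\ell^2u=0,\qquad u(0)=1,\quad \dot u(0)=0.
\end{equation}
We say that \eqref{eq:osc} is \emph{overdamped} if $u(s)>0$ for all $s\geq0$. This holds if and only if $\ell\leq\ell^*$, for a threshold $\ell^*=\ell^*(\lambda,\tau_\alpha,\tau_\beta)\in[\lambda/2,\infty)$; see Section~\ref{sec:riccati}. We say that a solution of \eqref{eq:DGD} converges to $x^*$ if $\vx_n(t)\to x^*$ for every $n$.

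\begin{theorem}\label{thm:safe}
Let Assumptions \ref{a:graph}--\ref{a:weights} hold, and suppose that \eqref{eq:osc} is overdamped or that $d=1$. Then the set of $\xi\in\R^d$ for which the solution of \eqref{eq:DGD}--\eqref{eq:common} converges to a strict saddle point of $f$ has Lebesgue measure zero. In particular, this holds whenever $2\ell\leq\lambda$.
\end{theorem}

The saddle points here may be degenerate or nonisolated, and the borderline case $\ell=\ell^*$ is included. Beyond the threshold, avoidance can fail in the following strong sense.

\begin{definition}[Trap]
Given $G$, the weights, $\ell$, and $d$, we say that DGD \emph{can be trapped} if, for every bounded $\calK\subset\R^d$, there are $C^\infty$ functions $f_n$ satisfying Assumption~\ref{a:f} and a nondegenerate saddle point $x^*$ of $f$ such that the solution of \eqref{eq:DGD}--\eqref{eq:common} converges to $x^*$ for every $\xi\in\calK$.
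\end{definition}

\begin{theorem}\label{thm:sharp}
Let Assumptions \ref{a:graph}, \ref{a:weights}, and \ref{a:sym} hold, and let $d\geq m+2$. Then DGD can be trapped if and only if \eqref{eq:osc} is not overdamped.
\end{theorem}

Thus, for any compactly supported density of $\xi$, the worst-case probability of converging to a strict saddle point is $0$ for $\ell\leq\ell^*$ and $1$ for $\ell>\ell^*$. For example, two agents with $\beta_t=1$ and $\alpha_t=(t+1)^{-1/2}$ have $\sqrt3\leq\ell^*<2$. Also, $\ell^*\to0$ as $\lambda\to0$. Hence, for any fixed $\ell$ and weights, DGD can be trapped in $\R^4$ on every sufficiently long cycle.

The next result requires no symmetry. Part (i) shows that, on every graph, $2\ell\leq\lambda$ is the best condition that does not depend on the weights.

\begin{theorem}\label{thm:all}
Let Assumptions \ref{a:graph} and \ref{a:weights} hold, and let $d\geq3$. Then DGD can be trapped in each of the following cases:
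\begin{itemize}
\item[(i)] $2\ell>\lambda$, and $\tau_\alpha-\tau_\beta$ is smaller than a positive constant depending only on $G$ and $\ell$;
\item[(ii)] $\ell$ is larger than a constant depending only on $G$.
\end{itemize}
\end{theorem}

Finally, the phenomenon already occurs for quadratic functions in the plane.

\begin{proposition}\label{prop:quad}
Let $G$ be the $4$-cycle and let Assumption~\ref{a:weights} hold. There are quadratic forms $f_1,\ldots,f_4$ on $\R^2$ such that $0$ is a nondegenerate saddle point of $f$ and the solution of \eqref{eq:DGD}--\eqref{eq:common} converges to $0$ for every $\xi\in\R^2$.
\end{proposition}

These forms are not coercive, but they may be modified outside a large ball without affecting the solutions that start in a given bounded set. We stress that all of our traps are worst-case constructions, tuned to the weights. We do not claim that they survive perturbation of the objectives.

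Section~\ref{sec:notation} fixes notation and collects preliminary facts. Section~\ref{sec:safe} proves Theorem~\ref{thm:safe}. Section~\ref{sec:trap} proves the remaining results, and Section~\ref{sec:conclusion} concludes. Two lemmas are deferred to the Appendix.

\section{Notation}\label{sec:notation}
We use $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $B_r(x)$ for an open ball, $e_i$ for the standard basis vectors, and $\ones\in\R^N$ for the vector of ones. For $x=(x_1,\ldots,x_N)$ let $h(x)=\sum_nf_n(x_n)$. Let $Q=L\otimes I$, where the size of the identity matrix is determined by the context. The consensus subspace is $\calC=\ker Q$, and $v=v_\parallel+v_\perp$ is the decomposition of $v$ along $\calC$ and $\calC^\perp$. Thus $\langle v,Qv\rangle\geq\lambda\|v_\perp\|^2$.

\subsection{Time Change and the Riccati Equation}\label{sec:riccati}
From now on we use the time variable $s$, in which \eqref{eq:DGD} becomes
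\begin{equation}\label{eq:ode}
\dot\vx=-\nabla h(\vx)-\gamma_sQ\vx .
\end{equation}
The function $\gamma$ is real analytic near $[0,\infty)$ and satisfies
\begin{equation}\label{eq:gamma}
\gamma_0=1,\quad\gamma_s\to\infty,\quad 0<\dot\gamma_s\leq(\tau_\alpha-\tau_\beta)\gamma_s .
\end{equation}

Up to the first zero of $u$, the function $\rho=-\dot u/(\ell u)$ solves
\begin{equation}\label{eq:riccati}
\dot\rho=\ell(1+\rho^2)-\lambda\gamma_s\rho,\qquad\rho(0)=0,
\end{equation}
and it is positive for $s>0$. Hence \eqref{eq:osc} is overdamped exactly when $\rho$ does not blow up. By comparison, this property persists when $\ell$ decreases. It holds if $2\ell\leq\lambda$, since then the constant $1$ is a supersolution. It fails on an open set of $\ell$, since zeros of $u$ are simple. It fails for large $\ell$, and for small $\lambda$, since in either limit $u(s/\ell)\to\cos s$ locally uniformly. This gives the stated properties of $\ell^*$.

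For $\tau_\beta=0$ and $\tau_\alpha=1/2$ we have $\gamma_s=1+s/2$. In the variable $r=\sqrt{\lambda/2}\,(s+2)$, equation \eqref{eq:osc} reads $u''+ru'+ju=0$ with $j=2\ell^2/\lambda$. If $j$ is an integer, one solution is $u_*=e^{-r^2/2}\mathrm{He}_{j-1}(r)$, where $\mathrm{He}_i$ is the probabilists' Hermite polynomial. We have $\int^\infty e^{-r^2/2}u_*^{-2}\,dr=\infty$. By reduction of order, a solution that is positive at a point beyond the zeros of $u_*$ stays positive if and only if $-u'/u\leq-u_*'/u_*=\mathrm{He}_j/\mathrm{He}_{j-1}$ at that point. Therefore \eqref{eq:osc} is overdamped if and only if $\sqrt{2\lambda}$ is at least the largest zero of $\mathrm{He}_j$. Taking $\lambda=2$ and $j=3,4$ gives $\sqrt3\leq\ell^*<2$.

\subsection{An Abstract Cauchy--Kovalevskaya Theorem}
We will use the following theorem of Nirenberg and Nishida \cite{nishida}. The dependence of $a$ on $C$ alone is part of its proof. Let $(Y_\varrho)_{0<\varrho<1}$ be Banach spaces with $Y_\varrho\subset Y_{\varrho'}$ and $\|\cdot\|_{\varrho'}\leq\|\cdot\|_\varrho$ for $\varrho'<\varrho$.

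\begin{theorem}\label{thm:CK}
Suppose that, for all $\varrho'<\varrho$, the map $F$ is continuous from $(-1,1)\times\{\|U\|_\varrho<1\}$ to $Y_{\varrho'}$ and satisfies
\begin{align*}
\|F(\zeta,U)-F(\zeta,\tilde U)\|_{\varrho'}&\leq C\|U-\tilde U\|_\varrho/(\varrho-\varrho'),\\
\|F(\zeta,0)\|_\varrho&\leq C/(1-\varrho).
\end{align*}
Then there is $a\in(0,1]$, depending only on $C$, such that the problem $dU/d\zeta=F(\zeta,U)$, $U(0)=0$, has a unique solution that, for each $\varrho$, is a $C^1$ map from $\{|\zeta|<a(1-\varrho)\}$ to the open unit ball of $Y_\varrho$.
\end{theorem}

\section{Nonconvergence to Saddle Points}\label{sec:safe}
This section proves Theorem~\ref{thm:safe}. Write $\vx(s;\xi)$ for the solution of \eqref{eq:ode} starting at $\ones\otimes\xi$. For $a\in\R^d$, the derivative $v(s)=D_\xi\vx(s;\xi)a$ solves
\begin{equation}\label{eq:lin}
\dot v=-(H(s)+\gamma_sQ)v
\end{equation}
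with $H(s)=\nabla^2h(\vx(s;\xi))$ and $v(0)=\ones\otimes a$. We first show that the network average of $v$ never vanishes.

\begin{lemma}\label{lem:cone}
Under the hypotheses of Theorem~\ref{thm:safe}, there is a finite function $\rho$ on $[0,\infty)$ with $\liminf_{s\to\infty}\rho(s)/\gamma_s\leq\lambda/\ell$ such that every $v$ as above satisfies $\|v_\perp(s)\|\leq\rho(s)\|v_\parallel(s)\|$.
\end{lemma}

\begin{proof}
If $d=1$, the matrix $-(H+\gamma_sQ)$ has nonnegative off-diagonal entries. The entries of $v(s)$ then keep a common sign, and we may take $\rho\equiv\sqrt N$.

Otherwise let $\rho$ solve \eqref{eq:riccati}, and assume $a\neq0$. Put $A=\|v_\parallel\|$ and $B=\|v_\perp\|$. Where both are positive,
\[
A\dot B-B\dot A\leq\Big\langle \frac BAv_\parallel-\frac ABv_\perp,Hv\Big\rangle-\lambda\gamma_sAB .
\]
The first vector in the inner product has norm $\|v\|$, so the inner product is at most $\ell(A^2+B^2)$. Thus $B/A$ is a subsolution of \eqref{eq:riccati} wherever it is positive, and $B\leq\rho A$ as long as $A>0$. Since $v$ never vanishes, this bound prevents $A$ from reaching zero.

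If $\liminf\rho/\gamma>\lambda/\ell$, then eventually $\dot\rho\geq c\rho^2$ for some $c>0$, and $\rho$ blows up. This contradicts overdamping.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:safe})]
Fix a strict saddle point $x^*$ and let $H^*=\nabla^2h(\ones\otimes x^*)$. The compression of $H^*$ to $\calC$ is $\nabla^2f(x^*)/N$. Let $-\mu<0$ be its least eigenvalue, and choose $\mu'\in[0,\mu)$ so that all its other eigenvalues are at least $-\mu'$. Split $v_\parallel=v_u+v_c$ orthogonally, with $v_u$ in the eigenspace of $-\mu$. Since $H^*v_u=-\mu v_u+(H^*v_u)_\perp$, we have $\|(H^*v_u)_\perp\|\leq\nu\ell\|v_u\|$, where $\nu:=\sqrt{1-\mu^2/\ell^2}<1$. By symmetry of $H^*$,
\begin{equation}\label{eq:nu}
\|(H^*v_\perp)_u\|\leq\nu\ell\|v_\perp\| .
\end{equation}
Set $K=5/(1-\nu)$, $\Delta=(\mu-\mu')/2$, and
\[
q(v)=K^2\|v_u\|^2-\|v_c\|^2-\|v_\perp\|^2 .
\]
Let $\e=\min\{\Delta/(2K^2),(1-\nu)\ell/2\}$, and let $\calB$ be a closed ball about $\ones\otimes x^*$ on which $\|\nabla^2h-H^*\|\leq\e$. Let $T$ be an integer with $\lambda\gamma_T\geq2K^4\ell^2/\Delta$. We show that the closed set
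\[
Z=\{\xi:\vx(s;\xi)\in\calB\text{ for all }s\geq T\}
\]
is null. This suffices, because the interiors of countably many such balls cover all the points $\ones\otimes x^*$.

\smallskip\noindent 1. (\textit{An Expanding Cone}) Let $v$ be the difference of two solutions that stay in $\calB$ for $s\geq T$. It solves \eqref{eq:lin} with $H$ an averaged Hessian, so $\|H-H^*\|\leq\e$ for $s\geq T$. Hence
\begin{align*}
\tfrac12\tfrac{d}{ds}q(v)\geq{}&K^2\mu\|v_u\|^2-\mu'\|v_c\|^2+\lambda\gamma_s\|v_\perp\|^2\\
&-K^2\e\|v\|^2-2K^2\ell\|v\|\|v_\perp\|.
\end{align*}
It follows that $\tfrac12\tfrac{d}{ds}q(v)-\tfrac{\mu+\mu'}2q(v)$ is at least
\[
\tfrac\Delta2\|v\|^2-2K^2\ell\|v\|\|v_\perp\|+\lambda\gamma_s\|v_\perp\|^2\geq0 .
\]
If $q(v)$ were positive at some time $s\geq T$, it would grow exponentially. Since $v$ is bounded, $q(v(s))\leq0$ for all $s\geq T$.

\smallskip\noindent 2. (\textit{Enter the Cone}) Let $\xi\in Z$. We find $a\in\R^d$ and $S\geq T$ with $q(D_\xi\vx(S;\xi)a)>0$.

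By Lemma~\ref{lem:cone} there are $s_i\to\infty$ such that $\rho(s_i)\leq(1+o(1))g_i/\ell$, where $g_i=\lambda\gamma_{s_i}$. By the same lemma, $a\mapsto v_\parallel(s_i)$ is injective, and hence onto $\calC$. Choose $a=a_i$ so that $\|v_u(s_i)\|=1$ and $v_c(s_i)=0$. Let $I_i=[s_i,s_i+g_i^{-1/2}]$ and $A_i=\max_{I_i}\|v_\parallel\|\geq1$. Almost everywhere on $I_i$ we have $\frac d{ds}\|v_\perp\|\leq-(g_i-\ell)\|v_\perp\|+\ell A_i$, so
\begin{equation}\label{eq:layer}
\|v_\perp(s)\|\leq\rho(s_i)e^{-(g_i-\ell)(s-s_i)}+\frac{\ell A_i}{g_i-\ell}.
\end{equation}
Thus $\ell\int_{I_i}\|v_\perp\|\leq1+o(1)A_i$. Since $\|\dot v_\parallel\|\leq\ell\|v_\perp\|+\ell A_i$, we obtain $A_i\leq2+o(1)$. By \eqref{eq:nu}, $\|\dot v_u\|\leq(\nu\ell+\e)\|v_\perp\|+\ell A_i$. At the right endpoint $S$ of $I_i$ we therefore have
\[
K\|v_u(S)\|\geq K(1-\nu-\e/\ell)-o(1)\geq\tfrac52-o(1),
\]
while $\|v(S)\|\leq2+o(1)$ by \eqref{eq:layer}. Hence $q(v(S))>0$ for large $i$.

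\smallskip\noindent 3. (\textit{Density Points}) Fix such $a$ and $S$. By differentiability, there is a neighborhood of $a$ such that
\[
q\big(\vx(S;\xi+ra')-\vx(S;\xi)\big)>0
\]
for all $a'$ in it and all sufficiently small $r>0$, uniformly in $a'$. By Step 1, none of these points $\xi+ra'$ lies in $Z$. So no point of $Z$ is a density point of $Z$, and $Z$ is null by the Lebesgue density theorem.
\end{proof}

\section{Convergence to Saddle Points}\label{sec:trap}

\subsection{Generalized Problem Setup}
We reduce the construction of traps to a linear control problem in which the local Hessians are the controls. Let $k\geq2$, and let $\calS$ be the space of block-diagonal matrices $\diag(H_1,\ldots,H_N)$ with symmetric $k\times k$ blocks. A \emph{pulse} is a smooth compactly supported map $H:\R\to\calS$. Its \emph{amplitude} is $\max_s\|H(s)\|$.

Let $c=\ones\otimes e_1\in\R^{Nk}$. Given a pulse, a continuous function $\gamma\geq0$, and a shift $\delta\in\R$, let $p(s;\delta)$ solve
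\begin{equation}\label{eq:adj}
\dot p=(H(s+\delta)+\gamma_sQ)p,\qquad p=c\text{ for large }s .
\end{equation}
Define
\begin{equation}\label{eq:kappa}
\kappa(\delta)=\sum_{n=1}^Np_n(0;\delta),\quad J(H)=(\kappa(0),\kappa'(0))\in\R^{2k}.
\end{equation}
We call the pulse \emph{critical} for $\gamma$ if $J(H)=0$.

Equation \eqref{eq:adj} is adjoint to \eqref{eq:lin}. If $v(0)=\ones\otimes a$, then $\langle c,v\rangle=\langle\kappa(\delta),a\rangle$ once the shifted pulse has passed. A critical pulse thus removes the component along $c$ from every common perturbation, and it continues to do so, to first order, when mistimed. The next theorem converts this first-order property into a trap.

\begin{theorem}\label{thm:realize}
Let Assumptions \ref{a:graph} and \ref{a:weights} hold. If there is a pulse of amplitude less than $\ell$ that is critical for the function $\gamma$ in \eqref{eq:ode}, then DGD can be trapped in every dimension $d\geq k+1$.
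\end{theorem}

\subsection{Proof of Theorem \ref{thm:realize}}
Padding the blocks with zeros preserves criticality, so we may assume $d=k+1$. Write points of $\R^d$ as $(z,y)\in\R\times\R^k$. The coordinate $z$ will serve as a clock.

\smallskip\noindent 1. (\textit{Make the Pulse Polynomial}) Let $\Pi=I_N\otimes(I_k-e_1e_1^T)$. For $\e\geq0$, $|\delta|<1$, and $H\in W^{1,1}((-1,\infty);\calS)$, define $p$ by
\begin{equation}\label{eq:volterra}
p(s)=c-\int_s^\infty e^{-\int_s^\sigma(2\e\Pi+\gamma_\tau Q)d\tau}H(\sigma+\delta)p(\sigma)\,d\sigma .
\end{equation}
The exponential has norm at most one, so the $i$th term of the Neumann series is bounded by $\|c\|\|H\|_{L^1}^i/i!$. Hence $p$ is bounded, tends to $c$, and depends smoothly on $H(\cdot+\delta)\in L^1(0,\infty)$. Since $\Pi c=Qc=0$, it solves
\[
\dot p=(H(s+\delta)+2\e\Pi+\gamma_sQ)p,
\]
and in particular it never vanishes. The map $\delta\mapsto H(\cdot+\delta)$ is $C^1$ into $L^1$. So \eqref{eq:kappa} defines a continuous map $J^\e:W^{1,1}\to\R^{2k}$, and $J^0=J$ on pulses.

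Now let $H$ be the given critical pulse. Let $\calP_0\subset\calP$ be a ball as in Lemma~\ref{lem:persist}, so small that $H+P$ has amplitude less than $\ell$ for all $P\in\calP_0$. As $\e\to0$, we have $J^\e(H+P)\to J(H+P)$ uniformly on $\calP_0$. Fix a small $\e\in(0,\min\{\lambda,1\}/2)$ such that all these amplitudes are below $\ell-\e$.

The function $z\mapsto H(-\e^{-1}\log z)$, extended by zero to $z\leq0$, is smooth. Approximate it in $C^1([-3,3])$ by $\calS$-valued polynomials that vanish at $0$, and do the same for a basis of $\calP$. An error $E$ with $E(0)=0$ satisfies $\|E(z)\|+\|zE'(z)\|\leq2z\|E'\|_\infty$ for $z\in[0,3]$. After the substitution $z=e^{-\e s}$, the approximations therefore converge in $W^{1,1}$. Lemma~\ref{lem:persist} now yields an $\calS$-valued polynomial $\tilde B$ with
\[
\tilde B(0)=0,\quad\max_{|z|\leq3}\|\tilde B(z)\|<\ell-\e,\quad J^\e\big(\tilde B(e^{-\e\,\cdot})\big)=0 .
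\]
From here on, $p$ and $\kappa$ refer to this profile. Put $B=\tilde B+2\e\Pi-\e I$. Its blocks satisfy $B_n(0)=\e\diag(-1,1,\ldots,1)$ and $\|B_n(z)\|<\ell$ for $|z|\leq3$.

\smallskip\noindent 2. (\textit{Define the Objectives}) Take smooth $\chi_1,\chi_2:\R\to[0,1]$. Let $\chi_1$ equal $1$ on $[-2,2]$ and vanish outside $[-3,3]$. Let $\chi_2$ equal $1$ on $(-\infty,-2]$ and vanish on $[-1,\infty)$. For $\iota>0$ put $\chi(z,y)=\chi_1(z)\chi_2(\iota\log\|y\|)$ and
\[
f_n(z,y)=\tfrac\e2(z^2+\|y\|^2)+\tfrac12\chi(z,y)\,y^T(B_n(z)-\e I)y .
\]
On the support of $\chi$ we have $\|y\|\leq e^{-1/\iota}$, and the first and second derivatives of $\chi$ in $y$ are $O(\iota/\|y\|)$ and $O(\iota/\|y\|^2)$. Thus, uniformly as $\iota\to0$,
\[
\nabla^2f_n=\diag\big(\e,\,(1-\chi)\e I+\chi B_n(z)\big)+o(1).
\]
Fix $\iota$ so that $\sup\|\nabla^2f_n\|<\ell$ for all $n$. Each $f_n$ is smooth, coercive, even in $y$, and polynomial near the segment $(-2,2)\times\{0\}$. The origin is a nondegenerate saddle point of $f$.

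For $|\delta|<1$, the curve $\vx^\delta(s)=\ones\otimes(e^{-\e(s+\delta)},0)$ solves \eqref{eq:ode}. In the linearization along it, the $y$-components obey $\dot v^y=-(B(e^{-\e(s+\delta)})+\gamma_sQ)v^y$. Consequently,
\begin{equation}\label{eq:conserved}
e^{-\e s}\langle p(s;\delta),v^y(s)\rangle\ \text{ is constant in } s.
\end{equation}

\smallskip\noindent 3. (\textit{Construct an Analytic Stable Manifold}) We apply the Lyapunov--Perron method, as in \cite{source}, but over the complex numbers. Near the origin, \eqref{eq:ode} reads $\dot\vx=-(D+\gamma_sQ)\vx+F(\vx)$. Here $D=I_N\otimes\e\diag(1,-1,1,\ldots,1)$ commutes with $Q$, and $F$ is a polynomial with $F(x)=O(\|x\|^2)$. Let $\hat c=N^{-1/2}\ones\otimes(0,e_1)$, and let $\pi$ be the orthogonal projector onto $\hat c^\perp$. The matrix $D+\gamma_sQ$ has eigenvalue $-\e$ on $\hat c$. It is at least $\e$ on $\hat c^\perp$, because $\lambda\geq2\e$. Hence $V(s,\sigma)=e^{-\int_\sigma^s(D+\gamma_\tau Q)d\tau}\pi$ has norm at most $e^{-\e(s-\sigma)}$ for $s\geq\sigma$.

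Choose $r_0$ so that this description holds on the real ball of radius $2r_0$, and so that $F$ is $\e/4$-Lipschitz on the complex ball of that radius. Choose $T$ with $\|\vx^0(T)\|<r_0$. For $a$ in the complexification of $\hat c^\perp$ with $\|a\|<r_0$, consider
\begin{align*}
\vx(s)={}&V(s,T)a+\int_T^sV(s,\sigma)F(\vx(\sigma))\,d\sigma\\
&-\int_s^\infty e^{\e(s-\sigma)}(I-\pi)F(\vx(\sigma))\,d\sigma .
\end{align*}
In the space of continuous functions on $[T,\infty)$ that tend to zero, the right-hand side maps the closed ball of radius $2r_0$ to itself, with Lipschitz constant $1/2$. Its fixed point $X(a)$ is holomorphic in $a$, being a uniform limit of holomorphic iterates. For real $a$ it solves \eqref{eq:ode}. Define
\[
w(x)=\langle\hat c,\,x-X(\pi x)(T)\rangle .
\]
Then $\partial_{\hat c}w=1$, and $w$ is odd under the reflection $y_n\mapsto-y_n$ of all agents, by uniqueness of the fixed point. If $w(x)=0$, the solution through $x$ at time $T$ is $X(\pi x)$, which tends to $0$. Moreover, each $v$ orthogonal to $\nabla w(x)$ is then the value at time $T$ of $DX(\pi x)\pi v$, a bounded solution of the linearized equation.

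Let $\xi^*=(1,0)$. Let $W(s,x)$ be the value $w(\vx(T))$ for the solution with $\vx(s)=x$. Near $(0,\ones\otimes\xi^*)$ the function $W$ is real analytic and constant along solutions. Solutions on which it vanishes converge to the saddle point.

\smallskip\noindent 4. (\textit{Verify Tangency}) The gradient $\nabla_xW(0,\vx^\delta(0))$ is nonzero, and vectors orthogonal to it generate bounded solutions of the linearized equation. For such solutions the constant in \eqref{eq:conserved} is zero. Hence this gradient has zero $z$-components, and its $y$-components equal $\omega(\delta)p(0;\delta)$ for a continuous nonvanishing scalar function $\omega$.

Let $M(\xi)=W(0,\ones\otimes\xi)$. Then
\[
\nabla_yM(e^{-\e\delta},0)=\omega(\delta)\kappa(\delta)=o(\delta).
\]
Since $M$ is analytic and odd in $y$, it follows that $M(\xi)=O(\|\xi-\xi^*\|^3)$.

\smallskip\noindent 5. (\textit{Flatten and Dilate}) Relabel the agents so that $p_1(0;0)\neq0$. Since also $\nabla f_1(\xi^*)=(\e,0)\neq0$, Lemma~\ref{lem:flatten} applies. It provides a time $s_1>0$ and, for small $r$, a perturbation $\eta$ and an open set $O$. Replace $f_1$ by $f_1+\eta$. For small $r$, Assumption~\ref{a:f} still holds and the objectives are unchanged near the origin.

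For $\xi\in O$, the perturbed solution satisfies $W(s_1,\vx(s_1))=0$. Moreover, $\vx(s_1)\to\vx^0(s_1)$ as $r\to0$, uniformly in $\xi\in O$. The unperturbed solution through $(s_1,\vx(s_1))$ therefore tends to $0$, and by continuity of $X$ it is uniformly close to $\vx^0$ on $[s_1,\infty)$. On that interval $\vx^0_1$ stays at distance at least $1-e^{-\e s_1}$ from $\xi^*$. For small $r$, agent $1$ thus never returns to the support of $\eta$, and the two solutions coincide after $s_1$. Every common initialization in $O$ converges to the saddle point.

Finally, fix $\xi_0\in O$ and replace each $f_n$ by $x\mapsto\Lambda^2f_n(\xi_0+x/\Lambda)$. This preserves Assumption~\ref{a:f} and transforms solutions by $x_n\mapsto\Lambda(x_n-\xi_0)$. For large $\Lambda$ we have $\calK\subset\Lambda(O-\xi_0)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sharp}}
If \eqref{eq:osc} is overdamped, Theorem~\ref{thm:safe} rules out a trap. Suppose it is not. By Theorem~\ref{thm:realize}, it suffices to find a critical pulse of amplitude less than $\ell$ with $k=m+1$.

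\smallskip\noindent 1. (\textit{Reduce to an Angle}) Regard the $\phi_n$ as vectors in $e_1^\perp\subset\R^k$, and let $\phi=(\phi_n)_{n=1}^N$. Consider pulses with blocks
\[
H_n=a(s)(e_1e_1^T-\phi_n\phi_n^T)+b(s)(e_1\phi_n^T+\phi_ne_1^T).
\]
They satisfy $\|H\|=\sqrt{a^2+b^2}$, $Hc=ac+b\phi$, and $H\phi=bc-a\phi$. Since $Q\phi=\lambda\phi$, we may write $p=R(c\sin\vartheta+\phi\cos\vartheta)$ with $R>0$. The angle equals $\pi/2$ for large $s$ and satisfies
\begin{equation}\label{eq:angle}
\dot\vartheta=a\sin2\vartheta+b\cos2\vartheta-\tfrac12\lambda\gamma_s\sin2\vartheta,
\end{equation}
with $a$ and $b$ evaluated at $s+\delta$. Since $\sum_n\phi_n=0$, we have $\kappa(\delta)=NR(0)\sin\vartheta(0)\,e_1$, and we may treat $\kappa$ as a scalar.

\smallskip\noindent 2. (\textit{Overshoot}) The function $\theta=\arctan\rho$ solves
\[
\dot\theta=\ell-\tfrac12\lambda\gamma_s\sin2\theta,\qquad\theta(0)=0 .
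\]
At the first zero of $u$ it reaches $\pi/2$, with positive speed. If we replace $\ell$ by a slightly smaller $\ell'$ and take $\theta(0)$ slightly negative, the new solution $\theta$ still reaches $\pi/2$ at some time $T$. Put $(a,b)=\ell'(\sin2\theta,\cos2\theta)$ on $[0,T]$ and $(a,b)=0$ elsewhere. For $\delta=0$, \eqref{eq:angle} gives $\vartheta=\theta$ on $[0,T]$, so $\kappa(0)<0$. Mollifying $(a,b)$ yields a pulse $H$ of amplitude at most $\ell'$ with $\kappa(0)<0$.

\smallskip\noindent 3. (\textit{Find a Double Zero}) For $\mu\in[0,1]$, let $\kappa_\mu$ correspond to the pulse $\mu H$. We have $\kappa_0\equiv N$, and $\kappa_\mu(\delta)=N$ for large positive $\delta$. For large negative $\delta$, the shifted pulse is supported where $\lambda\gamma_s>2\ell$. The right-hand side of \eqref{eq:angle} is then negative at $\vartheta=\pi/4$ and positive at $\vartheta=3\pi/4$, at all times. Going backward from $\pi/2$, the angle stays between these values, so $\kappa_\mu(\delta)>0$.

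The set $\{(\mu,\delta):\kappa_\mu(\delta)\leq0\}$ is therefore compact and nonempty. Let $(\mu_*,\delta_*)$ be a point of it with least $\mu$. Then $\mu_*>0$, and $\kappa_{\mu_*}\geq0$ everywhere by continuity. Hence $\kappa_{\mu_*}(\delta_*)=\kappa_{\mu_*}'(\delta_*)=0$, and the pulse $\mu_*H(\cdot+\delta_*)$ is critical. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:all}}
Let $k=2$. We first construct a pulse of amplitude less than $\ell$ that is critical for a constant function $\gamma\equiv g\geq0$ with $g\lambda<2\ell$. Reversing time in \eqref{eq:adj}, we steer the system $\dot p=-(H+gQ)p$ from $c$ into $\calC^\perp$. Let $\varphi\in\R^N$ be a unit eigenvector of $L$ for $\lambda$, and put $\bar p=\sum_np_n$ and $\hat p=\sum_n\varphi_np_n$. In each of Steps 1--3, the control is smooth and vanishes near the ends of its time interval.

\smallskip\noindent 1. (\textit{Seed}) On a unit interval apply $H_n=\iota\chi(s)\varphi_n(e_1e_2^T+e_2e_1^T)$, where $\chi\geq0$ is a bump function. Afterward, $\bar p=Ne_1+O(\iota^2)$ and $\hat p=-C\iota e_2+O(\iota^2)$ with $C>0$. Fix $\iota>0$ so small that the amplitude is below $\ell$ and these two vectors are linearly independent.

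\smallskip\noindent 2. (\textit{Amplify}) Let $e=\bar p/\|\bar p\|$ and let $e'$ be a unit vector orthogonal to $e$, so that $\langle\hat p,e'\rangle\neq0$. Fix $\ell'\in(g\lambda/2,\ell)$. Give every agent the block $a(s)(ee^T-e'e'^T)$, where $0\leq a\leq\ell'$ and $a=\ell'$ on all but one unit of a long interval. This multiplies $\|\bar p\|/|\langle\hat p,e'\rangle|$ by $\exp(-\int(2a-g\lambda))$. Since $\|\hat p\|\leq\|p\|$, we can make $\|\bar p\|/\|p\|$ as small as we like.

\smallskip\noindent 3. (\textit{Cancel}) Suppose $p(0)$ is a unit vector in $\calC^\perp$. The zero control gives $\bar p(1)=0$. Choose $j$ with $p_j(0)\neq0$ and a bump function $\chi$ in $(0,1)$ with $\int\chi p_j\neq0$. The derivative of $\bar p(1)$ with respect to the control $H_j=\chi S$, at $S=0$, is $S\mapsto-S\int\chi p_j$. This maps the symmetric matrices onto $\R^2$. By the implicit function theorem, all nearby initial vectors can be steered to $\bar p(1)=0$ with amplitude less than $\ell$. By compactness of the unit sphere of $\calC^\perp$ and homogeneity, the same holds whenever $\|\bar p\|/\|p\|$ is small enough. Step 2 provides this.

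\smallskip\noindent 4. (\textit{Perturb the Weights}) Concatenate the three controls, reverse time, and translate the support into $(1,\infty)$. Since $\gamma$ is constant and $\bar p$ is conserved where $H=0$, we get $\kappa(\delta)=0$ for $|\delta|<1$. So the pulse is critical.

The map $P\mapsto J(H+P)$ in Lemma~\ref{lem:persist} depends only on the restriction of $\gamma$ to a fixed compact interval, and it depends on it continuously in the uniform norm. Hence a critical pulse of amplitude less than $\ell$ exists for every $\gamma$ that is close enough to $g$ on that interval.

For (i), take $g=1$ and note that $1\leq\gamma_s\leq e^{(\tau_\alpha-\tau_\beta)s}$ by \eqref{eq:gamma}. For (ii), apply the construction with $g=0$ and amplitude bound $1$. The function $\hat\gamma_s=\gamma_{s/\ell}/\ell\leq e^{s/\ell}/\ell$ tends to zero locally uniformly as $\ell\to\infty$. For large $\ell$ it therefore has a critical pulse $\hat H$ of amplitude less than $1$, and then $s\mapsto\ell\hat H(\ell s)$ is critical for $\gamma$. In both cases Theorem~\ref{thm:realize} applies. \hfill$\square$

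\subsection{Proof of Proposition \ref{prop:quad}}
We use a shooting argument. Number the agents cyclically, let $R=\diag(1,-1)$, and set
\[
A_1=\begin{pmatrix}0&b\\b&-3\end{pmatrix},\qquad A_2=\begin{pmatrix}-1&-1\\-1&4\end{pmatrix},
\]
$A_3=RA_2R$, and $A_4=RA_1R$. Let $f_n(x)=\frac\Lambda2x^TA_nx$ with $\Lambda>0$, so that $\nabla^2f=2\Lambda\diag(-1,1)$. Both $A=\diag(A_1,\ldots,A_4)$ and $Q$ preserve the subspaces
\[
E_\pm=\{x:x_4=\pm Rx_1,\ x_3=\pm Rx_2\}.
\]
On $E_-$ the kernel of $Q$ is spanned by $\ones\otimes e_2$, on which the quadratic form of $A$ is positive. Hence $\Lambda A+\gamma_sQ$ is eventually uniformly positive definite on $E_-$, and the solution starting at $\ones\otimes e_2$ tends to zero. By linearity, it remains to treat the solution $\vx$ starting at $\ones\otimes e_1\in E_+$.

On $E_+$, with coordinates $(x_1,x_2)$, consider $M=(1-\theta)A+\theta Q$ for $\theta\in[0,1]$. When $b=0$ its least eigenvalue is simple. For $\theta\in\{0,1\}$ this is a direct computation. For other $\theta$ it follows from the Perron--Frobenius theorem, since $M$ is irreducible with nonpositive off-diagonal entries. So, on a rectangle $|b|\leq b_0$, $0\leq\theta\leq1$, the least eigenvalue $\lambda_{\min}$ is separated from the others by some $\Delta>0$ and has a smooth unit eigenvector $\varphi(b,\theta)$. For small $b_0$, the vector $\varphi(b,0)$ has $x_2=0$, and its $x_1$-part is an eigenvector of $A_1$. It follows that $\langle\ones\otimes e_1,\varphi(b,0)\rangle$ takes nonzero values of opposite signs at $b=\pm b_0$.

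We have $\dot\vx=-(\Lambda+\gamma_s)M\vx$ with $\theta=\gamma_s/(\Lambda+\gamma_s)$, and $|\dot\theta|\leq1$ by \eqref{eq:gamma}. Let $\hat\vx=\vx/\|\vx\|$ and $\psi=\langle\hat\vx,\varphi\rangle$. Then
\begin{gather*}
\dot\psi=(\Lambda+\gamma_s)\big(\langle\hat\vx,M\hat\vx\rangle-\lambda_{\min}\big)\psi+O(1),\\
\langle\hat\vx,M\hat\vx\rangle-\lambda_{\min}\geq\Delta(1-\psi^2),
\end{gather*}
where the $O(1)$ term is bounded uniformly in $\Lambda$, $b$, and $s$. Fix a small $\e\in(0,1/2)$ and then a large $\Lambda$. Each of the inequalities $\psi>\e$ and $\psi<-\e$ then persists once it holds. One holds at $s=0$ for $b=b_0$, and the other for $b=-b_0$. The two sets of $b$ for which they eventually hold are thus disjoint, nonempty, and relatively open in $[-b_0,b_0]$, so some $b$ belongs to neither. For that $b$, we have $\langle\hat\vx,M\hat\vx\rangle\geq\lambda_{\min}+3\Delta/4$ at all times. Since $\lambda_{\min}\to0$ as $\theta\to1$, we conclude that $\vx(s)\to0$. \hfill$\square$

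\section{Conclusion}\label{sec:conclusion}
A single shared random starting point suffices for DGD to avoid strict saddle points when the oscillator \eqref{eq:osc} is overdamped (Theorem~\ref{thm:safe}). On vertex-transitive networks in sufficiently high dimension, no weaker bound on the Lipschitz constant suffices (Theorem~\ref{thm:sharp}). On every network, $2\ell\leq\lambda$ is the best condition independent of the weights when $d\geq3$ (Theorem~\ref{thm:all}). For fixed weights, we have not determined the exact threshold on graphs that violate Assumption~\ref{a:sym}, or in dimensions $2\leq d<m+2$.

\section*{Appendix}
We prove here the two lemmas used in Section~\ref{sec:trap}. The first shows that a critical pulse can be retuned after a small change in the problem.

\begin{lemma}[Critical pulses persist]\label{lem:persist}
Let $H$ be a critical pulse for a continuous function $\gamma\geq0$. There is a $2k$-dimensional space $\calP$ of pulses with the following property. If $\calP_0\subset\calP$ is a sufficiently small closed ball about $0$, then every continuous map $\calP_0\to\R^{2k}$ that is uniformly close enough to $P\mapsto J(H+P)$ has a zero.
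\end{lemma}

\begin{proof}
It suffices to show that the derivative of $J$ at $H$ is onto. We may then choose $\calP$ so that $P\mapsto J(H+P)$ is a local diffeomorphism, and use the stability of the Brouwer degree.

Choose $j$ with $p_j(0;0)\neq0$, and perturb $H_j$ in the direction $\chi(s)S$, with $S$ symmetric. Let $v$ solve \eqref{eq:lin} for the shifted pulse with $v(0)=\ones\otimes a$. Define $g(s,\delta)\in\R^k$ by $\langle g,a\rangle=\langle Sp_j,v_j\rangle$ for all $a$. Then $g$ is $C^1$ and $g(0,0)=Sp_j(0;0)$, which may be any vector. If $\tilde p$ is the variation of $p$, then $\frac d{ds}\langle\tilde p,v\rangle=\chi(s+\delta)\langle g,a\rangle$. So the variation of $\kappa(\delta)$ is
\[
-\int_0^\infty\chi(s+\delta)g(s,\delta)\,ds .
\]
Integrating by parts, the variation of $\kappa'(0)$ is
\[
\chi(0)g(0,0)+\int_0^\infty\chi(s)(\partial_sg-\partial_\delta g)(s,0)\,ds .
\]
The range of the derivative is a subspace of $\R^{2k}$, and hence closed. Taking $0\leq\chi\leq1$ with $\chi(0)=1$ and shrinking support shows that it contains $(0,g(0,0))$. Taking approximate identities supported to the right of $0$ shows that it contains a vector with first component $-g(0,0)$. So the range is $\R^{2k}$.
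\end{proof}

The second lemma turns a tangency with the consensus subspace into containment of an open piece of it, by a $C^2$-small change in the objective of one agent.

\begin{lemma}[Flattening a tangency]\label{lem:flatten}
Let the $f_n$ be real analytic near $\xi^*$. Let $W(s,x)$ be real analytic near $(0,\ones\otimes\xi^*)$ and constant along solutions of \eqref{eq:ode}. Suppose that $\nabla f_1(\xi^*)\neq0$, that $\nabla_{x_1}W(0,\ones\otimes\xi^*)\neq0$, and that
\[
M(\xi):=W(0,\ones\otimes\xi)=O(\|\xi-\xi^*\|^3).
\]
Then there are $s_1,C>0$ such that the following holds for all small $r>0$. There exist $\eta\in C_c^\infty(B_{Cr}(\xi^*))$ with $\|\nabla^2\eta\|\leq C\sqrt r$, and a nonempty open set $O\subset B_{Cr}(\xi^*)$, such that after $f_1$ is replaced by $f_1+\eta$ we have $W(s_1,\vx(s_1;\xi))=0$ for all $\xi\in O$.
\end{lemma}

\begin{proof}
We solve simultaneously for $\eta$ and for a conserved quantity of the perturbed system whose values on common initializations are prescribed.

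\smallskip\noindent 1. (\textit{Choose Coordinates}) Translate $\xi^*$ to $0$. Choose a unit vector $\nu\in\R^d$ with $\langle\nu,\nabla f_1(0)\rangle<0$ and $\langle\nu,\nabla_{x_1}W(0,0)\rangle\neq0$. Use orthonormal coordinates $x_1=(\zeta,\theta')$ with $\zeta=\langle\nu,x_1\rangle$. Let $\theta''=(s,x_2-x_1,\ldots,x_N-x_1)$ and $\theta=(\theta',\theta'')$. Then $X=(\zeta,\theta)$ is a linear coordinate system on $(s,x)$-space, and common initializations form the set $\theta''=0$.

Let $\calX=(1,-\nabla h-\gamma_sQx)$ be the vector field of \eqref{eq:ode} on this space. Its $\zeta$-component $\calX^\zeta$ is positive at $0$. We keep the symbol $\nabla_{x_1}$ for the gradient in $x_1$ at fixed $s,x_2,\ldots,x_N$. It has constant coefficients in the new coordinates.

\smallskip\noindent 2. (\textit{Rescale}) We seek $\eta=r^{5/2}E(\cdot/r)$, with $E=E(\zeta,\theta')$, and a conserved quantity $W+r^{5/2}R(\cdot/r)$. Since $\calX\cdot\nabla W=0$, conservation means
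\begin{equation}\label{eq:pde}
\calX(rX)\cdot\nabla R=\big\langle\nabla E,\,(\nabla_{x_1}W)(rX)+r^{3/2}\nabla_{x_1}R\big\rangle .
\end{equation}
We also require
\begin{equation}\label{eq:trace}
R|_{\theta''=0}=\Gamma:=-\chi(\zeta)\,r^{-5/2}M(r\zeta,r\theta'),
\end{equation}
where $\chi$ is a smooth function, chosen below, that vanishes for $\zeta\geq0$. Since $M$ vanishes to third order, for any fixed $\chi$ and all small $r$ we have
\begin{equation}\label{eq:Gamma}
|\Gamma_\zeta|,\ |\Gamma_{\zeta\zeta}|\leq1
\end{equation}
for real $|\zeta|\leq1$ and complex $\theta'$ in the closed unit polydisc.

Put $U=(\nabla_{\theta'}E,\nabla_\theta R)$, and view \eqref{eq:pde} as a relation among $X$, $E_\zeta$, $R_\zeta$, and $U$. It is affine in each of $R_\zeta$ and $E_\zeta$. As $r\to0$, the corresponding coefficients converge, uniformly on bounded complex sets, to the nonzero numbers $\calX^\zeta(0)$ and $\langle\nu,\nabla_{x_1}W(0,0)\rangle$. Hence \eqref{eq:pde} is equivalent to each of
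\[
E_\zeta=\Psi_r(X,R_\zeta,U),\qquad R_\zeta=\Phi_r(X,E_\zeta,U).
\]
On any given complex ball, $\Psi_r$ and $\Phi_r$ are holomorphic and uniformly bounded for small $r$. They are real at real points, and they vanish when their last two arguments do.

\smallskip\noindent 3. (\textit{Solve}) Let $Y_\varrho$ be the space of bounded holomorphic maps $U$ on the polydisc $\|\theta\|_\infty<\varrho$ that are real at real points and whose first $d-1$ components do not depend on $\theta''$. Give it the supremum norm. Define
\begin{align*}
\calA(\zeta,U)&=\Psi_r(X,\Gamma_\zeta,U)\big|_{\theta''=0},\\
\calB(\zeta,U)&=\Phi_r(X,\calA(\zeta,U),U).
\end{align*}
On the unit ball of $Y_\varrho$ these maps are smooth in $(\zeta,U)$, bounded, and Lipschitz in $U$, all in the supremum norm on the same polydisc. The bounds do not depend on $\varrho$, $r$, or $\chi$, provided $r$ is small and \eqref{eq:Gamma} holds. By Cauchy's estimates, $F=(\nabla_{\theta'}\calA,\nabla_\theta\calB)$ satisfies the hypotheses of Theorem~\ref{thm:CK}. We obtain a solution $U(\zeta)$, lying in the unit ball of $Y_{1/2}$ for $|\zeta|<a/2$, where $a$ is independent of $r$ and $\chi$.

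For $\zeta\geq0$ we have $F(\zeta,0)=0$. Replacing $U$ by zero there gives another solution, so by uniqueness $U=0$ for $\zeta\geq0$. Set
\[
E=\int_0^\zeta\calA(\sigma,U(\sigma))\,d\sigma,\qquad R=\int_0^\zeta\calB(\sigma,U(\sigma))\,d\sigma .
\]
Both vanish for $\zeta\geq0$, and $(\nabla_{\theta'}E,\nabla_\theta R)=U$. Thus \eqref{eq:pde} holds. On $\theta''=0$, the equivalence in Step 2 gives $\calB=\Gamma_\zeta$, so \eqref{eq:trace} holds as well.

Differentiating $U_\zeta=F(\zeta,U)$ repeatedly, and shrinking the polydisc by an arbitrarily small amount each time, shows that $E$ and $R$ are $C^\infty$. By Cauchy's estimates and \eqref{eq:Gamma}, $E$ is bounded in $C^2$ on $\{|\zeta|<a/2,\ \|\theta'\|_\infty<1/3\}$, uniformly in $r$. Multiply $E$ by a fixed cutoff function that is compactly supported in this set and equals $1$ near $\{|\zeta|\leq a/4,\ \|\theta'\|_\infty\leq1/4\}$. The resulting $\eta$ has the stated support and Hessian bound. Equation \eqref{eq:pde} still holds on the box $|\zeta|\leq a/4$, $\|\theta\|_\infty\leq1/4$.

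\smallskip\noindent 4. (\textit{Follow the Trajectories}) Choose $b\in(0,a/4)$ with $b\|\calX^\theta(0)\|_\infty\leq\calX^\zeta(0)/16$, where $\calX^\theta$ denotes the $\theta$-components of $\calX$. Then fix $\chi$ with $\chi=1$ for $\zeta\leq-b/2$. In the rescaled coordinates, let
\[
O=\{-b<\zeta<-b/2,\ \|\theta'\|_\infty<1/8\}.
\]
As $r\to0$, the perturbed vector field converges to $\calX(0)$ uniformly on the box. So, for small $r$, the trajectory of any common initialization in $O$ reaches $\zeta=0$ after time $O(r)$ without leaving the box. By \eqref{eq:trace}, the conserved quantity is initially zero. Since $R=0$ at $\zeta=0$, we have $W=0$ on arrival.

For a small $s_1$ independent of $r$, the trajectory stays until time $s_1$ in a neighborhood of the origin where $W$ is defined and $\calX^\zeta>0$. Since $\eta$ vanishes for $\zeta\geq0$, the trajectory follows the unperturbed field after its arrival at $\zeta=0$. Hence $W(s_1,\vx(s_1;\xi))=0$.
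\end{proof}

\end{document}
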